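# Inelastic Herglotz principle and the rigidity of impact laws

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the impact laws that action-dependent (contact) mechanics can produce. The wall is replaced by a layer carrying an arbitrary smooth Herglotz system, and the duration of the collision tends to zero. We prove that a continuous nondegenerate impact law arises in this way if and only if it follows from a Herglotz principle in which the action jumps at the impact. For linear damping, the classification persists when only times, positions and velocities converge, so that the action may diverge. With two or more degrees of freedom, Newton's law of inelastic restitution therefore cannot even be approximated. For billiards, the only passive laws that can be approximated are those of conformally symplectic dissipative billiards. The proof rests on an extension of the Eliashberg–Gromov theorem to contact embeddings whose last component is uncontrolled.

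## I. Introduction

A Lagrangian that depends on the action describes a dissipative system through the variational principle of Herglotz [2], and its dynamics are those of a contact Hamiltonian system [3]. One attraction of this formalism is that dissipation comes out of the principle, rather than being added as an external force.

For collisions this aim has been only partly achieved. López-Gordón, Colombo and de León [1], following Fetecau, Marsden, Ortiz and West [4], extended the Herglotz principle to curves with a corner at a wall, and so derived the impact law instead of postulating it. The law they obtain is elastic. Inelastic impacts of contact Lagrangian systems have been treated by prescribing a coefficient of restitution [5].

An impact law can also be derived by softening the wall. Stiff potentials give the elastic law [6], and stiff potentials with a viscous external force give Newton's law of restitution [7]. This suggests asking which impact laws the Herglotz principle can give, if the system may behave in any way whatever inside the wall.

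In this paper we show that the nondegenerate ones are exactly the laws
$$
z^+=\phi(t,q,z^-),\qquad p^+_{\parallel}=\phi_z\,p^-_{\parallel}+d_q\phi,\qquad E^+=\phi_z\,E^--\phi_t ,
$$
where $z$ is the action, $E$ is the energy, $p_\parallel$ is the momentum along the wall, and $\phi_z>0$. Thus energy and tangential momentum must be rescaled by the same factor, and that factor cannot depend on the incoming velocity. This excludes Newton's inelastic law, with or without friction, as soon as there are two degrees of freedom. It also singles out the reflection law with constant dissipation studied by Bernardi, Florio and Leguil [8]; see [9] for earlier work on such billiards.

Jump conditions of this form are familiar from the hybrid maximum principle [10], and their variational derivation is short. The difficulty is to show that a singular limit produces nothing else. Derivatives need not converge, and the limit need not be differentiable. Moreover, for a linearly damped particle the action is not observable, so there is no reason to assume that it converges at all.

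The closest earlier results belong to $C^0$ symplectic and contact topology. By the Eliashberg–Gromov theorem [11], a diffeomorphism that is a uniform limit of symplectomorphisms is symplectic. The contact version is due to Müller and Spaeth [12] and, for embeddings, to Müller [13, Corollary 1.5]. The latter gives the necessity of the equations above when the limit is a smooth embedding and the action converges. Limits of Lagrangian and Legendrian submanifolds are studied in [14]–[17]. The contact results among these assume convergence of all the coordinates.

Our rigidity theorem assumes nothing about the action coordinate, and for impact laws it allows a merely continuous limit. Its proof uses Chekanov's theorem on generating families [18], [19]. We borrow the idea of working in short action windows from Chekanov [20]. Testing a limit on an object preserved by isotopies, and keeping that object nontrivial by a degree argument, is in the spirit of Guillermou's proof of the Eliashberg–Gromov theorem [21].

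Section II presents the variational principle and states the classification. Section III applies it to billiards. The rigidity theorem is proved in Section IV and the classification in Section V. Section VI lists some open questions.

## II. Herglotz principle for inelastic impacts

### A. Herglotz systems near a wall

Let $Q$ be a manifold of dimension $n\ge1$, and let $L(t,q,v,z)$ be a smooth function on $\mathbb R\times TQ\times\mathbb R$. The Herglotz equations are
$$
\dot z=L,\qquad \mathcal E:=L_q-\frac{d}{dt}L_v+L_zL_v=0. \tag{1}
$$
Put $p=L_v$, $E=p\cdot v-L$ and $\Theta=dz-p\,dq+E\,dt$. If $L$ is regular, the Legendre transform turns (1) locally into
$$
\dot q=H_p,\qquad \dot p=-H_q-pH_z,\qquad \dot z=p\cdot H_p-H, \tag{2}
$$
with $H=E$. By a *Herglotz system* we mean either (1) for a regular Lagrangian, or (2) for any smooth $H$. In both cases the vector field $\Gamma$ of the system, with $\dot t=1$, satisfies
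$$
\Theta(\Gamma)=0,\qquad \mathcal L_\Gamma\Theta=-H_z\,\Theta. \tag{3}
$$

We call $L$ *convex* if $L_{vv}$ is positive definite and $L$ is superlinear on each tangent space. From now on we fix a convex $L$, with Hamiltonian $H$.

The admissible configurations are $C=\{h\ge0\}$, where $0$ is a regular value of $h\colon Q\to\mathbb R$, and the wall is $N=\partial C$. Near $N$ we use collar coordinates $q=(h,y)$, with $y\in N$, and momenta $p=(\sigma,p_y)$. Write
$$
x=(t,y),\qquad \xi=(-E,p_y).
$$
On each level set of $h$, the form $\Theta$ restricts to the contact form $\eta=dz-\xi\,dx$ of the jet space $J^1(\mathbb R\times N)$.

Fix a connected open set $W\subset\mathbb R\times N$. Let $\mathcal S^-$ and $\mathcal S^+$ be the sets of states $(x,v,z)$ with $x\in W$ and with $dh(v)<0$ and $dh(v)>0$, respectively. Let $E_{\min}(x,p_y,z)=\min_\sigma H$. The equation $H=E$ has exactly one incoming and one outgoing root $\sigma$ when $E>E_{\min}$. Hence the coordinates $(x,\xi,z)$ identify each of $\mathcal S^\pm$ with
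$$
\Omega=\{(x,\xi,z)\in J^1W: E>E_{\min}\}.
$$
The fibres of $\Omega$ over the points $(x,z)$ are open and convex.

### B. Herglotz principle with a jump of the action

Let $\phi\in C^1(W\times\mathbb R)$ satisfy $\phi_z>0$. As in [1], [4], we consider parametrized paths $\tau\mapsto(t(\tau),q(\tau))$, $\tau\in[0,1]$, with $t'>0$ and fixed ends. The paths are continuous and piecewise $C^2$, with one corner at a fixed parameter $\tau_i$. The corner lies at a variable point $x\in W$.

Given the initial action, we solve $\dot z=L$ up to the corner, restart from $z^+=\phi(x,z^-)$, and solve again. Let $\mathcal A$ be the final value of $z$, on the paths for which it exists.

**Theorem 1 (Inelastic Herglotz principle).** *A path is a critical point of $\mathcal A$ if and only if it satisfies (1) away from the corner and*
$$
z^+=\phi(x,z^-),\qquad \xi^+=\phi_x(x,z^-)+\phi_z(x,z^-)\,\xi^-. \tag{4}
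$$

*Proof.* For a variation $(\delta t,\delta q)$, put $\vartheta=\delta z-p\,\delta q+E\,\delta t$. Differentiating $\dot z=L$ gives, on each smooth piece,
$$
\dot\vartheta=L_z\vartheta+\mathcal E\cdot(\delta q-\dot q\,\delta t).
$$
At the corner, $\vartheta^\pm=\delta z^\pm-\xi^\pm\cdot\delta x$ and $\delta z^+=\phi_x\cdot\delta x+\phi_z\,\delta z^-$. Therefore
$$
\vartheta^+=\phi_z\vartheta^-+(\phi_x+\phi_z\xi^--\xi^+)\cdot\delta x .
$$
The initial value of $\vartheta$ is $0$ and its final value is $\delta\mathcal A$. It follows that
$$
\delta\mathcal A=\int m(t)\,\mathcal E\cdot(\delta q-\dot q\,\delta t)\,dt+m_0\,(\phi_x+\phi_z\xi^--\xi^+)\cdot\delta x,
$$
with positive weights $m$ and $m_0$. Variations supported away from the corner give (1). Since $\delta x$ is arbitrary, (4) follows. The converse is immediate from the same formula. ∎

**Remark 1.** The choice $\phi=z$ recovers the principle of [1]. In general, (4) contains the energy balance $E^+-E^-=(\phi_z-1)E^--\phi_t$.

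### C. Impact laws as limits of smooth Herglotz systems

**Definition 1.** An *impact law* is a continuous map $\Delta\colon\mathcal S^-\to\mathcal S^+$ of the form $(x,v^-,z^-)\mapsto(x,v^+,z^+)$. It is *nondegenerate* if there is no $(x,z^-)$ at which $\xi^+$ is independent of $v^-$.

A *velocity law* specifies only the outgoing velocity $v^+$, as a continuous function on $\mathcal S^-$ with $dh(v^+)>0$. It is *nondegenerate* if there is no $(x,z^-)$ at which $v^+$ is independent of $v^-$.

**Definition 2.** A *sequence of layers* consists of numbers $\epsilon_k\ge0$ tending to $0$ and Herglotz systems that coincide with the given one on $\{h\ge\epsilon_k\}$. The $k$-th *scattering map* launches a trajectory from $h=\epsilon_k$ with incoming data $(t,y,v,z)$, and records the same data at its first return to $h=\epsilon_k$.

An impact law is a *Herglotz limit* if, for some sequence of layers, the scattering maps are eventually defined on each compact subset of $\mathcal S^-$ and converge uniformly there to the law. A velocity law is an *observable Herglotz limit* if the same holds for the components $(t,y,v)$, with no condition on the outgoing action.

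Inside the layer, the systems may depend in any way on time, position, velocity and action. No bounds are imposed.

**Theorem 2 (Classification of impact laws).**

**(a)** *A nondegenerate impact law is a Herglotz limit if and only if it satisfies (4) for some $\phi\in C^1(W\times\mathbb R)$ with $\phi_z>0$.*

**(b)** *Let $L=L_0(t,q,v)-\gamma z$ with $\gamma\in\mathbb R$, and suppose that $H^1(W;\mathbb R)=0$. A nondegenerate velocity law is an observable Herglotz limit if and only if it is the velocity component of an impact law as in (a).*

*The "if" part of (b) holds for every $W$, and its layers can be defined by convex Lagrangians.*

The proof is given in Section V. Two observations will be used.

First, suppose that the components $(t,y,v)$ converge. On a relatively compact open subset of $\mathcal S^-$, the trajectories then return transversally for large $k$. So the scattering map $\Phi_k$ is smooth there. It is injective by backward uniqueness, and (3) gives
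$$
\Phi_k^*\eta=g_k\,\eta,\qquad g_k>0. \tag{5}
$$
These are the only properties of the layers used to prove necessity.

Second, in (b) we may take $\gamma=0$. Indeed, the substitution $w=e^{\gamma t}z$ replaces any Lagrangian $L'$ by $e^{\gamma t}L'+\gamma w$, and transforms (2) correspondingly. It preserves convexity, the motions in $Q$, and the form of (4). It turns $L_0-\gamma z$ into $e^{\gamma t}L_0$.

## III. Case study: billiard with inelastic walls

Let $L=L_0-\gamma z$, let $N$ be connected, and take $W=\mathbb R\times N$. In this section velocity laws do not depend on the action. Subscripts $\parallel$ and $\perp$ denote components tangent and normal to the wall.

**Corollary 3.**

**(a)** *Let $n\ge2$. Suppose that $v^+-v^-\to0$ whenever $v^-$ tends to a vector tangent to $N$. Then the law is an observable Herglotz limit if and only if it is the elastic law.*

**(b)** *Let $L_0=\frac12|v|^2-V(q)$ for a Riemannian metric on $Q$. Consider a nondegenerate law that is passive, meaning that $|v^+|\le|v^-|$. It is an observable Herglotz limit if and only if*
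$$
|v^+|=\lambda|v^-|,\qquad v^+_\parallel=\lambda^2v^-_\parallel \tag{6}
$$
*for a constant $\lambda\in(0,1]$, and either $\lambda=1$ or $V$ is constant on $N$.*

*Proof.* Let $E_0$ be the energy of $L_0$. After the substitution $w=e^{\gamma t}z$, the covector $\xi$ becomes $\zeta=e^{\gamma t}(-E_0,p_y)$.

Suppose that the law is a nondegenerate observable limit. Theorem 2(b), applied to small balls in $W$, gives $\zeta^+=\phi_x+\phi_w\zeta^-$. Both coefficients are independent of $w$, so $\phi=cw+\phi_0(x)$ with $c$ constant. Hence
$$
\zeta^+=c\,\zeta^-+\beta(x), \tag{7}
$$
where $c>0$ is constant and the one-form $\beta$ is locally exact.

In (a), the hypothesis implies nondegeneracy. It also implies that the affine map (7) fixes the covector $\zeta$ of every velocity tangent to $N$. There are at least two such covectors, so $c=1$ and $\beta=0$. The converse is Theorem 2(b) with $\phi=z$.

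In (b), letting $v^-\to0$ in (7) and using passivity gives $\beta=(c-1)e^{\gamma t}V\,dt$. Equation (7) then becomes (6), with $\lambda^2=c\le1$. The form $\beta$ is locally exact if and only if $(c-1)V$ is constant on $N$. In that case it is exact, and Theorem 2(b) gives the converse. ∎

Part (a) applies to Newton's law $v_\perp^+=-\lambda v_\perp^-$, $v_\parallel^+=v_\parallel^-$, for any continuous coefficient $\lambda(q,v)\in(0,1]$ that is not identically $1$. It still applies if one adds a continuous tangential impulse bounded by a multiple of the normal one, as in Coulomb's law. For $n=1$, part (b) says that Newton's law is a limit precisely when its coefficient is constant.

If $\varphi^\pm$ are the angles with the normal, then (6) gives
$$
\sin\varphi^+=\lambda\sin\varphi^- .
$$
This is the reflection law with constant dissipation of [8]. When $V=0$ on $N$, it follows from Theorem 1 with $\phi=\lambda^2z$.

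**Example.** In the circular billiard of [1], the energy and the angular momentum both decay like $e^{-\gamma t}$ during free flight. Under the rule $z^+=\lambda^2z^-$, both are multiplied by $\lambda^2$ at each impact. Their quotient, where defined, is therefore still a constant of the motion.

## IV. Relation with limits of contact embeddings

In this section $J^1=J^1\mathbb R^n$ has coordinates $(x,\xi,z)$ and contact form $\eta=dz-\xi\,dx$. A *contact embedding* is an embedding that satisfies (5).

**Theorem 4 (Rigidity without control of the action).** *Let $U\subset J^1$ be open, and let $\Phi_k=(X_k,P_k,Z_k)\colon U\to J^1$ be contact embeddings. Suppose that $(X_k,P_k)$ converges locally uniformly to $F=(X,P)$.*

**(a)** *Suppose that $X=x$. Let $(x_0,\xi_0,z_0)\in U$ be a point such that $P(x_0,\cdot,z_0)$ is not constant on any neighbourhood of $\xi_0$. Then, near this point,*
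$$
P=\phi_x+\phi_z\,\xi
$$
*for a $C^1$ function $\phi(x,z)$. If $Z_k$ also converges locally uniformly to $Z$, one can take $\phi=Z$.*

**(b)** *Suppose that $F$ is smooth and that $dF$ is injective on $\ker\eta$. Then locally there are smooth functions $Z$ and $g\ne0$ such that $dZ-P\,dX=g\,\eta$. If $F$ does not depend on $z$, then $g$ is locally constant and*
$$
dP\wedge dX=g\,d\xi\wedge dx.
$$

**Remark 2.** The hypotheses do not force $Z_k$ to converge, even after subtracting constants. For example, take the contact lifts of Hamiltonian flows supported in shrinking balls, with Hamiltonian equal to $k$ near the centre.

Part (b) contains the Eliashberg–Gromov theorem. One applies it to the contact lifts of the given symplectic embeddings, after taking their products with the identity of $\mathbb R^2$ to force $g=1$.

**Remark 3.** Part (b) also restricts dissipation without impacts. Suppose that a smooth flow on phase space is approximated locally uniformly by the $(q,p)$ components of contact Hamiltonian flows, for an interval of initial actions. Then the flow is conformally symplectic with a spatially constant factor. This excludes the drag $-|p|p$, and the drag $-Dp$ for a matrix $D$ that is not scalar.

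The theorem is local. The *contact translations*
$$
(x,\xi,z)\mapsto(x+x_0,\ \xi+\xi_0,\ z+z_0+\xi_0\cdot x)
$$
allow us to assume that $U$ is a ball centred at the origin, and that the origin is the point of interest.

### A. Generating families

A function $S(x,\theta)$, with $\theta$ in a Euclidean space, *generates* a Legendrian $\Lambda$ if $0$ is a regular value of $S_\theta$ and $(x,\theta)\mapsto(x,S_x,S)$ maps $\{S_\theta=0\}$ diffeomorphically onto $\Lambda$. It is *linear at infinity* if it equals a nonzero linear function of $\theta$ outside a compact set.

We use Chekanov's persistence theorem [18] in the following form [19, §3].

> Let $\Lambda^s$, $s\in[0,1]$, be an isotopy of closed Legendrians in the 1-jet space of a closed manifold. Suppose that $\Lambda^0$ has a generating family $S$ that is linear at infinity. Then there is a smooth path $S^s$ of generating families for $\Lambda^s$ such that $S^0$ is the sum of $S$ and a nondegenerate quadratic form in additional variables, and $S^s=S^0$ outside a compact set.

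It applies to $J^1\mathbb R^n$ through the stereographic inclusion $\mathbb R^n\subset \mathbb S^n$.

Let $\Sigma$ be the Legendrian sphere with front $z=\pm(1-|x|^2)^{3/2}$. It is generated by $\frac12\theta^3-\frac32(1-|x|^2)\theta$. This function is increasing in $\theta$ outside the unit ball, so it can be made linear at infinity without creating fibre-critical points. A *saucer* is a Legendrian sphere in $U$ that is Legendrian isotopic to $\Sigma$ in $J^1$.

**Lemma 5.** *Let $j^s\colon \mathbb S^n\to U$ be a smooth family of parametrized saucers, and let $\Phi\colon U\to J^1$ be a contact embedding. Then the spheres $\Phi j^s(\mathbb S^n)$ have a smooth path of generating families $S^s$ with the following properties.*

1. *The derivatives $S_x$ and $\partial_sS$ are bounded. The norm $|S_\theta|$ grows at most linearly and is bounded away from zero for large $|\theta|$.*
2. *At a fibre-critical point corresponding to a point where $\partial_sj^s=0$, we have $\partial_sS=0$.*

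*Proof.* After a contact translation we may assume $\Phi(0)=0$. Let $d_\alpha(x,\xi,z)=(\alpha x,\alpha\xi,\alpha^2z)$. At the origin, the differential of the last component of $\Phi$ is a positive multiple of $dz$. Hence the contact embeddings $d_\alpha^{-1}\Phi\, d_\alpha$ extend smoothly to $\alpha=0$.

The limit is the contact lift, fixing the origin, of a linear conformally symplectic map with positive factor. Such lifts form a connected group. So $\Phi$ is isotopic to the inclusion through contact embeddings, and $\Phi j^0(\mathbb S^n)$ is Legendrian isotopic to $\Sigma$.

The persistence theorem now gives $S^s$ and property 1. Differentiating the identity $z=S^s(x,\theta)$ along fibre-critical points gives $\partial_sS=\eta(\partial_s(\Phi j^s))$, which proves property 2. ∎

### B. Integrals along an isolated sheet

Let $j^s$, $s\in[0,1]$, be a smooth family of saucers. We say that it has an *isolated sheet*, with constants $x_0,p_0\in\mathbb R^n$ and $\rho,\delta,K>0$, if the following hold for every $s$.

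* $|P\circ j^s|\le K$ everywhere.
* For every $x$ with $|x-x_0|\le3\rho$, exactly one point $a^s(x)$ of the saucer satisfies $X=x$ and $|P-p_0|<6\delta$. Moreover, this point satisfies $|P-p_0|\le\delta$.

By compactness, $a^s(x)$ is continuous in $(s,x)$. Put $\beta^s(x)=P(a^s(x))$ and
$$
\mu=\tfrac12\min(\rho,\delta),\qquad \nu=\tfrac14\mu\delta,\qquad \ell=\frac{\nu}{8K+8}.
$$

**Proposition 6.** *Suppose that $j^s$ has an isolated sheet. Let $x^s\colon[0,1]\to B(x_0,\rho)$ be a smooth family of paths of length at most $\ell$, all going from $x_-$ to $x_+$. Suppose that $\partial_sj^s=0$ wherever $X\circ j^s$ lies in a fixed neighbourhood of $\{x_-,x_+\}$. Then*
$$
A(s)=\int_{x^s}\beta^s\,dx
$$
*does not depend on $s$. If $Z_k\to Z$ locally uniformly, then also*
$$
A(0)=Z_+-Z_-,\qquad\text{where } Z_\pm=Z(a^0(x_\pm)).
$$

The sheet is covered an odd number of times by the approximating Legendrians. This will produce a homology class that survives a shift in action whose size is independent of $k$. If the proposition failed, transport around a loop would destroy that class.

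*Proof.* If $A$ is not constant, restrict $s$ to the interval between a minimum and a maximum, and reparametrize. We then have $A(s)\ge A(0)$ for all $s$, and we put $d=A(1)-A(0)>0$. If $A$ is constant and the second assertion fails, put $d=|Z_+-Z_--A(0)|>0$. In either case let
$$
\kappa=\min(\nu/8,\ d/2).
$$
By Sard's theorem, after composing $\Phi_k$ with translations in $x$ that tend to zero, we may assume that $x_-$ is a regular value of $X_k\circ j^0$. We work with one large $k$. Terms $o(1)$ tend to zero uniformly as $k\to\infty$.

*Step 1: inner and outer points.* Consider the points of $\Phi_kj^s(\mathbb S^n)$ over a point $x$ with $|x-x_0|\le\frac52\rho$. All of them have slope $|P_k|<K+1$, and they are of two kinds:

* *inner* points, for which $P_k=\beta^s(x)+o(1)$, so that $|P_k-p_0|<2\delta$;
* *outer* points, for which $|P_k-p_0|>5\delta$.

For $s=0$, the inner points over $x_-$ correspond to the solutions of $X_k(a^0(x))=x_-$. The map $X_k\circ a^0$ is uniformly close to the identity of $\bar B(x_0,3\rho)$, so its degree at $x_-$ is one. It is a local homeomorphism at each solution, by regularity and invariance of domain. Hence the number of these inner points is odd.

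*Step 2: sublevel sets with two thresholds.* Take $S^s$ from Lemma 5 for $\Phi_k$, and define
$$
f_{x,s}(\theta,y,p)=S^s(x+y,\theta)-p\cdot y,\qquad y,p\in\mathbb R^n .
$$
The critical points are given by $y=0$, $S_\theta=0$ and $p=S_x$. They correspond to the points of $\Phi_kj^s(\mathbb S^n)$ over $x$, with slope $p$ and critical value $Z_k$.

For a constant $m>0$, use the metric $m^{-1}d\theta^2+dy^2+dp^2$. Then
$$
|\nabla f_{x,s}|^2=m|S_\theta|^2+|S_x-p|^2+|y|^2 .
$$
The gradient has a complete flow, and its norm is bounded away from zero outside a compact set. We claim that, for large $m$,
$$
|\nabla f_{x,s}|\ge\mu\quad\text{whenever } |x-x_0|\le2\rho\ \text{ and }\ 3\delta\le|p-p_0|\le4\delta. \tag{8}
$$
At a point violating (8), we would have $|x+y-x_0|\le\frac52\rho$ and $\frac52\delta\le|S_x-p_0|\le\frac92\delta$. By Step 1, $S_\theta$ has no zero on the closed set defined by these inequalities. By Lemma 5, it is therefore bounded away from zero there. Taking $m$ large proves the claim. The constant $m$ depends on $k$, but $\mu$ does not.

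Choose $\chi(p)\in[0,1]$ equal to $1$ for $|p-p_0|\le3\delta$ and to $0$ for $|p-p_0|\ge4\delta$, with $|\nabla\chi|\le2/\delta$. By (8), for $|\alpha|\le\nu$,
$$
d(f_{x,s}+\alpha\chi)(\nabla f_{x,s})\ge\tfrac12|\nabla f_{x,s}|^2. \tag{9}
$$

Write $f=f_{x_-,0}$. Since $x_-$ is a regular value, $f$ is a Morse function with finitely many critical points. Define
$$
M(b,c)=\{f\le(1-\chi)b+\chi c\}.
$$
This set contains exactly the outer critical points of value at most $b$ and the inner critical points of value at most $c$. If $|b-c|\le\nu$, then (9) shows that it is forward invariant under the negative gradient flow.

*Step 3: a class that survives.* Perturb the metric near the critical points so that the flow is Morse–Smale. This perturbation is used only in the present step. Consider the Morse complex of $f$ over $\mathbb Z_2$.

For noncritical $b,c$ with $|b-c|\le\nu$, the set $M(b,c)$ is a regular sublevel set of the Lyapunov function $f+(b-c)\chi$. Its critical points span a subcomplex. By standard Morse theory [22], the homology of a pair of such sets is that of the quotient of their subcomplexes, naturally with respect to inclusions. Indeed, the cellular filtration by neighbourhoods of unstable manifolds, relative to a very low sublevel set of $f$, restricts to each of these sets.

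In particular, let $c_1<c_2$ be noncritical values within distance $\nu$ of a noncritical $b$. Then
$$
G(c_1,c_2)=H_*\big(M(b,c_2),M(b,c_1);\mathbb Z_2\big)
$$
is computed by the inner critical points with values in $(c_1,c_2)$ and the flow lines between them. This complex does not depend on $b$.

Choose noncritical values $c_i=c_0+i\kappa$, $i\in\mathbb Z$, and put $G_i=G(c_{i-1},c_i)$. Passing to homology preserves the parity of the total dimension. By Step 1, $\sum_i\dim G_i$ is therefore odd.

The connecting homomorphisms $\partial_i\colon G_i\to G_{i-1}$ satisfy $\partial_i\partial_{i+1}=0$, because three consecutive windows have total length $3\kappa\le\nu$. By parity again, for some $i$ there is a class in $\ker\partial_i$ that is not in $\operatorname{im}\partial_{i+1}$.

Put $c=c_i$. By exactness, this class lifts to $G(c-2\kappa,c)$ and has nonzero image in $G(c-\kappa,c+\kappa)$. Choose a noncritical $b'\in[c+\frac38\nu,\ c+\frac12\nu]$. We have shown that the inclusion
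$$
\big(M(c,c),\,M(c,c-2\kappa)\big)\hookrightarrow\big(M(b',c+\kappa),\,M(b',c-\kappa)\big) \tag{10}
$$
is nonzero in homology. Also, $f$ has an inner critical value in $(c-\kappa,c)$.

*Step 4: transport around loops.* For $(\tau,s)$ in the arc
$$
I=([0,1]\times\{0\})\cup(\{1\}\times[0,1]),
$$
define a loop $r\mapsto(x(r),s(r))$, based at $(x_-,0)$, in four stages of duration $\frac14$:

1. follow $x^0|_{[0,\tau]}$ with parameter $0$;
2. change the parameter from $0$ to $s$;
3. follow $x^s|_{[0,\tau]}$ backwards with parameter $s$;
4. change the parameter back to $0$.

Put $f_r=f_{x(r),s(r)}$. The parameter changes only over $x_\pm$. By Lemma 5, $\partial_rf_r$ is bounded, and it equals $p\cdot\dot x$ at critical points.

For $c_*\in\{c,\ c-2\kappa\}$, define
$$
b(r)=c+\kappa r+(K+1)\int_0^r|\dot x|,\qquad
c_*(r)=c_*+\kappa r+\int_0^r\beta\cdot\dot x,
$$
where $\beta$ is evaluated along the loop. Our choice of $\ell$ and $\kappa$ gives $|b(r)-c_*(r)|\le\nu$ and $b(1)\le b'$. Moreover,
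$$
c_*(1)=c_*+\kappa-\big(A(s)-A(0)\big)\le c_*+\kappa. \tag{11}
$$

Let $g_r=f_r-(1-\chi)b(r)-\chi c_*(r)$. By (9), along the flow of $-T\nabla f_r$ we have
$$
\frac{dg_r}{dr}\le\Big[\partial_rf_r-(1-\chi)\dot b-\chi\dot c_*\Big]-\frac T2|\nabla f_r|^2. \tag{12}
$$
The bracket is bounded. It equals $-\kappa+o(1)$ at inner critical points and is at most $-\kappa$ at outer ones. So it is negative near the critical points, while $|\nabla f_r|$ is bounded below elsewhere. For large $T$, the right side of (12) is thus negative everywhere, for all $(\tau,s)\in I$.

Let $D_{\tau,s}$ be the time-one map of this flow. By (11) and (12), these maps form a homotopy of maps between the two pairs in (10). The map $D_{0,0}$ is a time map of the negative gradient flow of $f$, so it is homotopic to the inclusion as a map of pairs. Consequently every $D_{\tau,s}$ is nonzero in homology.

*Step 5: contradiction.* If $A$ is not constant, then (11) and $d\ge2\kappa$ show that $D_{1,1}$ maps all of $M(c,c)$ into $M(b',c-\kappa)$. It is therefore zero in relative homology, a contradiction.

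Now suppose that the second assertion fails. The inner critical values over $x_\pm$ equal $Z_\pm+o(1)$. By the last sentence of Step 3,
$$
Z_--o(1)\le c\le Z_-+\kappa+o(1).
$$
Take $(\tau,s)=(1,0)$ and $c_*=c$. During the second stage the loop rests at $x_+$. On that stage subtract $8\kappa(r-\frac14)$ from $c_*(r)$, and subtract $2\kappa$ afterwards. The bound $|b(r)-c_*(r)|\le\nu$ still holds.

During the second stage, the new threshold stays within $\frac32\kappa+o(1)$ of $Z_-+A(0)$. Since $d\ge2\kappa$, it meets no inner critical value. The bracket in (12) is therefore still negative at every critical point lying on $\{g_r=0\}$. After increasing $T$, the flow preserves $\{g_r\le0\}$. Hence $D_{1,0}$ maps $M(c,c)$ into $M(b',c-\kappa)$, which is again a contradiction. ∎

### C. Proof of Theorem 4

*Part (a).* Put $p_0=P(0)$. There are arbitrarily small $\xi_1$ with $P(0,\xi_1,0)\ne p_0$.

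Over $x=\mathbf e/2$, where $|\mathbf e|=1$, the sphere $\Sigma$ has two points, whose slopes differ by $\frac{3\sqrt3}{2}\mathbf e$. Apply a contact map $(x,\xi,z)\mapsto(\alpha x,\alpha'\xi,\alpha\alpha'z)$, and translate the upper point to the origin. Choose $\mathbf e$ and $\alpha'$ so that the lower point has slope $\xi_1$. For small $\xi_1$, and then small $\alpha$, we obtain a saucer in $U$ whose lower point over $x=0$ has $P\ne p_0$.

Choose $\delta$, and then $\rho$, small. Over $\bar B(0,3\rho)$ the saucer then consists of two disjoint jet graphs $j^1u_0$ and $j^1u_1$, with
$$
j^1u_0(0)=0,\qquad |P\circ j^1u_0-p_0|\le\delta/2,\qquad |P\circ j^1u_1-p_0|>6\delta .
$$
There is $\varepsilon>0$ with the following property. If $u-u_0$ is smooth, supported in $B(0,\rho)$ and of $C^1$ norm less than $10\varepsilon$, then replacing $j^1u_0$ by $j^1u$ gives a saucer with an isolated sheet. Its constants do not depend on $u$.

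Fix $x_1$ with $0<|x_1|<\min(\rho,\ell)/10$. Call $u$ *admissible* if $u-u_0$ is smooth, supported in $B(0,|x_1|/2)$ and of $C^1$ norm less than $\varepsilon$. Since $u_0=O(|x|^2)$, a cutoff gives $r_0<|x_1|/4$ such that every sufficiently small affine function agrees on $B(0,r_0)$ with an admissible function. For $|x|<r_0$, put
$$
J(u,x)=\int_{[x_1,x]}(P\circ j^1u)\,dx .
$$

We claim that $J(u,x)$ depends only on $x$ and $u(x)$. Let $u,u'$ be admissible with $u(x)=u'(x)$. Take a cutoff $\chi_\varrho$ equal to $1$ near $x$ and supported in $B(x,\varrho)$, with $|\nabla\chi_\varrho|\le3/\varrho$. Put
$$
u''=u+\chi_\varrho(u'-u).
$$
Then $\|u''-u_0\|_{C^1}<10\varepsilon$, and $u''=u'$ near both ends of the segment. Proposition 6, applied to the linear interpolation between $u'$ and $u''$, gives $J(u',x)=J(u'',x)$. On the other hand, $J(u'',x)=J(u,x)+O(\varrho)$. Letting $\varrho\to0$ proves the claim.

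We can thus write $J(u,x)=\phi(x,u(x))$, with $\phi$ defined near $(0,0)$. Now apply Proposition 6 with a fixed saucer and with paths sweeping out a triangle with vertex $x_1$. Taking $u$ affine on $B(0,r_0)$, we obtain
$$
\phi(x+v,\ z+\xi\cdot v)-\phi(x,z)=\int_0^1P(x+\tau v,\ \xi,\ z+\tau\,\xi\cdot v)\cdot v\,d\tau
$$
for all small $x,\xi,z,v$.

Hence $\phi$ has a continuous derivative along each constant vector $(v,\xi\cdot v)$. These vectors span $\mathbb R^{n+1}$, so $\phi$ is $C^1$ and $P=\phi_x+\phi_z\xi$. If $Z_k\to Z$, the last assertion of Proposition 6 gives
$$
Z(j^1u(x))=Z(j^1u_0(x_1))+\phi(x,u(x)).
$$
So $Z$ and $\phi$ differ by a constant near the origin.

*Part (b).* Let $\Psi=dP\wedge dX$, and let $u_0$ be any quadratic form in $x$. Take a translate of $\Sigma$ that is a jet graph near the origin and meets the $z$-axis only there. After adding the 1-jet of a function that is $O(|x|^2)$, we may assume that it coincides with $j^1u_0$ near the origin.

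As $\alpha\to0$, the maps $\alpha^{-1}(F\circ d_\alpha-F(0))$ converge in $C^1$ on compact sets to an invertible linear function of $(x,\xi)$. Applying $d_\alpha$ with $\alpha$ small thus gives a saucer that still coincides with $j^1u_0$ near $0$. On it, $F$ is an immersion that takes the value $F(0)$ only at $0$.

Compose the $\Phi_k$ with the contact lift of a linear symplectic map, chosen so that $X\circ j^1u_0$ is a local diffeomorphism at $0$. This does not change $\Psi$. The saucer now has an isolated sheet. So do its perturbations by $u_0+sw$, for $w$ supported near $0$ and $|s|$ small.

Proposition 6 with a fixed saucer gives
$$
(j^1u_0)^*\Psi=0\quad\text{near }0. \tag{13}
$$
Next take a short segment $\tau\mapsto\tau v$ through $0$, and let $Y$ be the velocity of its lift to $j^1u_0$. Apply Proposition 6 to the $X$-images of its lifts to $j^1(u_0+sw)$, where $w$ vanishes near the ends. Differentiating at $s=0$ gives
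$$
\int\Big[w\,\Psi(\partial_z,Y)+\sum_i w_{x^i}\,\Psi(\partial_{\xi_i},Y)\Big]d\tau=0. \tag{14}
$$
Functions $w$ that vanish on the segment show that the vector $(\Psi(\partial_{\xi_i},Y))_i$ is parallel to $dx(Y)$.

The same argument applies at every point of $U$. As $u_0$ and $v$ vary, $Y$ ranges over all vectors of $\ker\eta$ with $dx(Y)\ne0$. By linearity, and by antisymmetry when $n=1$, there is a smooth function $g$ such that
$$
\Psi(\partial_{\xi_i},\cdot)=g\,dx^i\quad\text{on }\ker\eta .
$$
Integration by parts in (14) then gives $\Psi(\partial_z,\cdot)=dg$ on $\ker\eta$.

These two identities say that $\Psi+d(g\eta)$ is annihilated by $\partial_z$ and by every $\partial_{\xi_i}$. By (13), it also vanishes on a complementary $n$-plane at each point. Hence it is zero, and locally $P\,dX+g\eta=dZ$. Since $\Psi$ is nondegenerate on $\ker\eta$, we have $g\ne0$.

If $F$ does not depend on $z$, then $dg$ vanishes on $\ker\eta$. As this distribution is bracket generating, $g$ is locally constant, and $\Psi=-g\,d\eta=g\,d\xi\wedge dx$. ∎

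**Remark 4.** The nonconstancy hypothesis in (a) cannot be omitted. Let $n=1$. The maps $(x,\xi,z)\mapsto(x,\alpha\xi,\alpha z)$ squeeze $U$ into arbitrarily thin neighbourhoods of a Legendrian arc. Such a neighbourhood can be mapped to a neighbourhood of a Legendrian arc that is $C^0$-close to $x\mapsto(x,1,0)$. In the limit, $P=1$ and $Z=0$.

## V. Hybrid contact systems as limits of smooth ones

We now prove Theorem 2. In part (b) we take $\gamma=0$, as explained in Section II.

### A. Necessity

Write the scattering maps in the coordinates $(x,\xi,z)$, over a chart of $W$. By (5), they are contact embeddings on relatively compact open sets, for large $k$. Their first two components converge to $(x,P)$, where $P=\xi^+$. In (b) this holds because $\xi$ does not involve the action. In (a), the third component converges as well.

Fix $(x,z)$. In the corresponding fibre of $\Omega$, consider the points near which $P(x,\cdot,z)$ is not constant. They form a closed set, which is nonempty by nondegeneracy and connectedness of the fibre. Near any of them, Theorem 4(a) shows that $P$ is affine in $\xi$ with a nonzero scalar coefficient. So the set is also open, and hence it is the whole fibre. Therefore
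$$
P=\alpha(x,z)\,\xi+\beta(x,z),\qquad\alpha\ne0,
$$
and $\beta\,dx+\alpha\,dz$ is locally the differential of a $C^1$ function.

In (a), Theorem 4(a) also shows that $z^+$ is independent of $\xi$ and is a global primitive $\phi$ of this form. In (b), a global primitive exists because $H^1(W\times\mathbb R;\mathbb R)=0$, and we define $z^+=\phi$.

Finally, at fixed $(x,z)$ we have $E^+=\alpha E^-+\text{const}$. The energy $E^-$ is unbounded above, while $E^+$ is bounded below. Thus $\phi_z=\alpha>0$. ∎

### B. Sufficiency

We construct layers behind the wall, so that $\epsilon_k=0$. Write
$$
\hat\phi(x,\xi,z)=(x,\ \phi_x+\phi_z\xi,\ \phi).
$$
By a diagonal argument, it suffices to approximate $\hat\phi$ on one compact set $\mathcal K\subset\Omega$. Choose a compact neighbourhood $W'\times[-R,R]$ of its projection to the variables $(x,z)$. After a $C^1$ approximation, we may assume that $\phi$ is smooth there, with $\phi_z>0$ and $\hat\phi(\mathcal K)\subset\Omega$.

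*Step 1: a path of jumps.* We choose a smooth path $\phi_r$, $r\in[-2,-1]$, from the function $z$ to $\phi$. It is stationary near its ends and satisfies $\partial_z\phi_r>0$.

In (b), adding a constant to $\phi$ does not change $v^+$. So we may assume that $\phi>z$ on $W'\times[-R,R]$, and we interpolate linearly from $z$ to $\phi$.

In (a), take $T>2R+3$ such that $\phi>z-T$ on that set, and interpolate linearly in three stages:
$$
z\ \longrightarrow\ z+T\ \longrightarrow\ z-T\ \longrightarrow\ \phi .
$$
Each interpolation uses a smooth step function whose derivative is positive wherever its value lies in $(0,1)$.

Define $f(r,x,z)$ by $\partial_r\phi_r=f(r,x,\phi_r)$, and cut it off away from the set swept out by the projection of $\mathcal K$. Then $f$ is smooth, with compact support in $\{-2<r<-1\}$. In (b), $f\ge0$.

*Step 2: a potential.* Choose $D>0$ such that $E+D>E_{\min}$ on every $\hat\phi_r(\mathcal K)$. Choose a smooth function $\Pi(r)$ such that:

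* $\Pi=0$ for $r\ge0$, and $\Pi\le0$ on $[-1,0]$;
* $\Pi=-D$ on $[-2,-1]$;
* $\Pi'<0$ for $r<-2$, and $\Pi\to+\infty$ as $r\to-\infty$.

Put $r=h/\epsilon$ and consider first the Hamiltonian $H+\Pi(r)$. In the fast time $(t-t_0)/\epsilon$, its equations extend smoothly to $\epsilon=0$. In that limit $x$, $p_y$ and $z$ are constant, and
$$
r'=H_\sigma,\qquad \sigma'=-\Pi'(r).
$$
For data in $\mathcal K$, the energy level in $\{r\le0\}$ is a compact arc without equilibria. The trajectory crosses $[-2,0]$, turns once in $\{r<-2\}$, and returns. By continuous dependence, each of these passages changes $(x,\xi,z)$ by $o(1)$ as $\epsilon\to0$, where the energy in $\xi$ includes $\Pi$. The same holds for the outgoing passage from $r=-1$ to $r=0$ of data near $\hat\phi(\mathcal K)$.

*Step 3: the jump.* During the outgoing passage through $[-2,-1]$, and only then, we wish to use the Hamiltonian
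$$
H^{\mathrm{out}}=H\big(t,q,\ \sigma-\epsilon^{-1}f,\ p_y,\ z\big)-D .
$$
On its outgoing branch, $\sigma=\sigma^+(h,x,\xi,z)+\epsilon^{-1}f$, where $\sigma^+$ is the larger root of $H-D=E$. With $h$ as independent variable, the characteristics of $\Theta=dz-\xi\,dx-\sigma\,dh$ satisfy
$$
\frac{dx}{dh}=-\sigma_\xi,\qquad \frac{d\xi}{dh}=\sigma_x+\sigma_z\xi,\qquad \frac{dz}{dh}=\sigma-\xi\cdot\sigma_\xi .
$$
By the choice of $D$, the function $\sigma^+$ is smooth near the compact set $\bigcup_r\hat\phi_r(\mathcal K)$. There we obtain
$$
\frac{dx}{dr}=O(\epsilon),\qquad \frac{d\xi}{dr}=f_x+f_z\xi+O(\epsilon),\qquad \frac{dz}{dr}=f+O(\epsilon).
$$
The flow of the limiting system is $\hat\phi_r$. So this passage converges to $\hat\phi$. By Step 2, the whole excursion converges to $\hat\phi$ as well, uniformly on $\mathcal K$.

*Step 4: one smooth system.* It remains to find a single smooth system that has both the incoming and the outgoing trajectories just described.

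In (b), there is $v_0>0$ such that $|\dot h|>v_0$ on both passages through $[-2,-1]$, for all small $\epsilon$. Choose a smooth convex function $\psi$ with $\psi(a)=\max(a,0)$ for $|a|\ge v_0$, and set
$$
L_\epsilon=L-\Pi(h/\epsilon)+\epsilon^{-1}f(h/\epsilon,x,z)\,\psi(\dot h).
$$
Since $f\ge0$, this is a convex Lagrangian. It equals $L$ on $C$. Its Hamiltonian is $H-D$ near the incoming passage and $H^{\mathrm{out}}$ near the outgoing one. This proves (b).

In (a), consider the two compact sets swept out by these passages in the variables $(t,q,p,z)$. We claim that they are disjoint for small $\epsilon$. At a common point,
$$
H_\sigma(\sigma)<0<H_\sigma(\sigma-\epsilon^{-1}f),
$$
so $f<0$ by convexity. Thus the point belongs to the second stage of the path. Both $\sigma$ and $\sigma-\epsilon^{-1}f$ are bounded, so $f=O(\epsilon)$ there.

On the other hand, $|z|\le R+1$ on the incoming passage. Since $T>2R+3$, the outgoing passage has such values of $z$ in the second stage only when the step function lies in a fixed compact subinterval of $(0,1)$. There $f$ is bounded away from zero. This contradiction proves the claim.

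Choose a smooth function $\chi$ equal to $0$ near the incoming set and to $1$ near the outgoing set. Then
$$
H_\epsilon=H+\Pi(h/\epsilon)+\chi\,\big(H^{\mathrm{out}}+D-H\big)
$$
is smooth, equals $H$ on $C$, and has the required trajectories. This completes the proof of Theorem 2. ∎

## VI. Conclusions and future work

Once the action is allowed to jump, the nonsmooth Herglotz principle yields every nondegenerate impact law that smooth Herglotz layers can approximate, and each impact law it yields can be approximated in this way. For linearly damped systems, leaving the action uncontrolled adds no law locally on the wall. With two or more degrees of freedom, external forces and action-dependent Lagrangians are therefore inequivalent descriptions of collisions: the former produce Newton's inelastic law, and the latter cannot.

Several questions are not settled here.

* Our impact laws have transversal outgoing velocities and are nondegenerate. Completely plastic and degenerate laws remain to be classified, and Remark 4 suggests that degenerate laws behave differently.
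* The rigidity theorem uses an interval of initial actions, which may be arbitrarily short. We do not know what can be approximated with a single initial action.
* When $H^1(W;\mathbb R)\ne0$, Theorem 2(b) determines observable limits only locally on the wall. It remains to decide whether the closed form $\beta$ in (7) must be exact.
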